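# Limits and Guarantees of a Preconditioned Subgradient Algorithm for Overparameterized Low-rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giampouras, Cai and Vidal state that their Overparameterized Preconditioned Subgradient Algorithm (OPSA) converges linearly from every sufficiently accurate initial point. We show that this theorem is false as stated, so no proof at full strength exists. On a $2\times2$ sensing problem, the error after $t$ steps is $\Omega(1/t)$ from some arbitrarily accurate initial points. We then give short, elementary proofs of two corrected versions. In the first, the initial point is normalized once, without knowledge of the rank, and OPSA runs unchanged. Both claimed bounds then hold with their original constants, on a larger ball whose radius does not depend on the condition number. In the second, the initial point is kept and the update is changed, which gives the claimed recovery bound at a better rate.

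## 1. Introduction

A common way to recover a low-rank matrix $X_\star$ from corrupted data is to minimize a nonsmooth loss $\mathcal L(LR^\top)$ over two thin factors. When the rank $r$ is known, preconditioning the subgradients gives a linear rate that is free of the condition number (Tong et al., 2021). When $r$ is unknown, the factors are given $d\ge r$ columns, and the preconditioners can become singular.

Giampouras, Cai and Vidal (2025), hereafter GCV, handle this by adding a fixed damping term $\lambda I$. Their main result, Theorem 5.4, asserts that the linear rate survives. We study the following question.

> **Q:** *Does OPSA converge linearly under the stated hypotheses? If it does not, what must change, and how simply can the result be proved?*

| Result | Initial point | Update | Factor bound | Recovery bound |
|---|---|---|---|---|
| Theorem 5.5 | as in GCV | OPSA | false | false |
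| Theorem 5.6 | normalized once | OPSA | holds | holds |
| Theorem 5.7 | as in GCV | projected | not asserted | holds |

*Table 1. Status of the two bounds in Theorem 5.4 of GCV.*

### 1.1. Main Contributions

- We disprove the stated theorem in two independent ways, using surplus columns and using unbalanced factors.
- We prove both of its conclusions after one normalization that removes these two obstructions. The proof consists of two short lemmata and one induction.
- We prove its recovery bound for a projected update that never estimates $r$.

The only external results we use are Weyl's inequality and the Eckart–Young theorem. The first says $|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_{op}$. The second says that a truncated SVD is a best approximation of the given rank in Frobenius norm.

### 1.2. Notation

We write $\sigma_i(X)$ for the $i$-th largest singular value, $X^\dagger$ for the pseudoinverse, and $G(d)$ for the invertible $d\times d$ matrices. Matrices and pairs of matrices carry the trace inner product. For $F=(L,R)$ and $Q\in G(d)$, put $F\cdot Q=(LQ,RQ^{-\top})$. This operation preserves $LR^\top$.

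## 2. Related Work

**Preconditioned subgradient methods.** Tong et al. (2021) treat the case $d=r$, $\lambda=0$, where the update commutes with $F\mapsto F\cdot Q$. Our one-step estimate follows their adaptation of the argument of Polyak (1969), in the weighted metric of GCV. Damping destroys the commutation, so $Q$ must be kept nearly orthogonal. Ma et al. (2021) control the alignment matrix in this sense for plain gradient descent.

**Overparameterized recovery.** For smooth symmetric problems, Zhang et al. (2021) let the damping shrink with the error. Díaz et al. (2025) do so for a Levenberg–Morrison–Marquardt subgradient method, and obtain linear convergence for nonsmooth asymmetric problems. They also remark that OPSA solves a regularized problem whose solution may differ from the ground truth. Their guarantee concerns a different algorithm. We know of no earlier counterexample to the theorem considered here.

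**Projected and Riemannian methods.** The update in Theorem 5.7 is the standard Riemannian step (Vandereycken, 2013), used for robust losses by Shen et al. (2022). Inequality (11) below is a version of an estimate of Wei et al. (2016). For smooth losses, Luo and Zhang (2022) and Zhang (2024) show that methods of this kind tolerate an overestimated rank. Theorem 5.7 is a nonsmooth counterpart of their results.

## 3. Problem Formulation

Let $X_\star\in\mathbb R^{m\times n}$ have rank $r\le d$, normalized as in GCV so that $\sigma_r(X_\star)=1$. Write $X_\star=U_\star\Sigma_\star V_\star^\top$ for an SVD with $d$ columns, so the last $d-r$ diagonal entries of $\Sigma_\star$ vanish. Set
$$F_\star=(L_\star,R_\star)=(U_\star\Sigma_\star^{1/2},V_\star\Sigma_\star^{1/2}).$$
Given a convex loss $\mathcal L:\mathbb R^{m\times n}\to\mathbb R$, we minimize $\mathcal L(LR^\top)$ over $L\in\mathbb R^{m\times d}$ and $R\in\mathbb R^{n\times d}$.

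For an iterate $X_t$, let $S_t\in\partial\mathcal L(X_t)$ be any subgradient, and put
$$g_t=\mathcal L(X_t)-\mathcal L(X_\star),\qquad e_t=\|X_t-X_\star\|_F.$$
An iteration that reaches $X_\star$ stays there.

## 4. The Algorithm and Two Modifications

**OPSA.** With $F_t=(L_t,R_t)$ and $X_t=L_tR_t^\top$, the update is
$$L_{t+1}=L_t-\eta_tS_tR_t(R_t^\top R_t+\lambda I)^{-1},\qquad R_{t+1}=R_t-\eta_tS_t^\top L_t(L_t^\top L_t+\lambda I)^{-1}.\tag{1}$$
The Polyak step is $\eta_t=g_t/\gamma_t$, where
$$\gamma_t=\|S_tR_t(R_t^\top R_t+\lambda I)^{-1/2}\|_F^2+\|S_t^\top L_t(L_t^\top L_t+\lambda I)^{-1/2}\|_F^2 .$$

**Normalization.** Given $F_{\rm in}=(L_{\rm in},R_{\rm in})$, let $U\Sigma V^\top$ be the part of the SVD of $L_{\rm in}R_{\rm in}^\top$ with singular values above $\lambda$. The normalization of $F_{\rm in}$ is $(U\Sigma^{1/2},V\Sigma^{1/2})$, padded with zeros to $d$ columns.

**Projected update.** Let $P$ and $P'$ be the orthogonal projectors onto the column and row spaces of $X_t$. Let $\mathrm{SVD}_d$ denote truncation to rank at most $d$. Set
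$$H_t=S_t-(I-P)S_t(I-P'),\qquad X_{t+1}=\mathrm{SVD}_d\Big(X_t-\frac{g_t}{\|H_t\|_F^2}H_t\Big).\tag{2}$$

## 5. Convergence Analysis

### 5.1. Landscape Assumptions

We work under the two assumptions of GCV throughout.

**Assumption 5.1** (Restricted Lipschitz continuity). If $\operatorname{rank}(X-Y)\le2d$, then $|\mathcal L(X)-\mathcal L(Y)|\le\ell\|X-Y\|_F$.

**Assumption 5.2** (Restricted sharpness). If $\operatorname{rank}X\le d$, then $\mathcal L(X)-\mathcal L(X_\star)\ge\mu\|X-X_\star\|_F$, where $\mu>0$.

Put $\chi=\ell/\mu\ge1$ and $\rho=1-0.12/\chi^2$. The subgradient inequality, applied at $X_\star$ and at $X_t\pm Z$, gives
$$\langle S_t,X_t-X_\star\rangle\ge g_t\ge\mu e_t,\qquad |\langle S_t,Z\rangle|\le\ell\|Z\|_F\quad\text{if }\operatorname{rank}Z\le2d.\tag{3}$$

### 5.2. Main Results

Unless stated otherwise, $\lambda=1/20$. Let $W=(\Sigma_\star+\lambda I)^{1/2}$ and $\|(A,B)\|_W^2=\|AW\|_F^2+\|BW\|_F^2$. The distance used by GCV is
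$$\operatorname{dist}(F,F_\star)=\inf_{Q\in G(d)}\|F\cdot Q-F_\star\|_W .$$
As they observe, it controls the recovery error.

**Lemma 5.3.** *If $\operatorname{dist}(F,F_\star)<10^{-3}$, then $\|LR^\top-X_\star\|_F\le1.5\operatorname{dist}(F,F_\star)$.*

*Proof.* Let $(A,B)=F\cdot Q-F_\star$ have $W$-norm $D\le10^{-3}$. Then $LR^\top-X_\star=AR_\star^\top+L_\star B^\top+AB^\top$ has norm at most $\sqrt2D+D^2/(2\lambda)\le1.5D$. Take the infimum over $Q$. ∎

**Claim 5.4** (Theorem 5.4 of GCV). *Let $\delta_\star=10^{-4}/(20\chi\|X_\star\|_{op}^{1/2})$. If $\operatorname{dist}(F_0,F_\star)\le\delta_\star$, then OPSA satisfies*
$$\operatorname{dist}(F_t,F_\star)\le\rho^{t/2}\delta_\star,\qquad e_t\le1.5\,\rho^{t/2}\delta_\star.\tag{4}$$

**Theorem 5.5** (Failure of linear convergence). *Both bounds of Claim 5.4 are false in general.*

*(a) There is an $\ell_1$ sensing loss with $r=1$, $m=n=d=2$ and $\chi=2$ with the following property. For every fixed $\lambda>0$, there are initial points arbitrarily close to $F_\star$, with $L_0=R_0$, from which OPSA has $e_t=\Omega(1/t)$.*

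*(b) With unbalanced initial factors, (4) can fail even when $d=r=1$.*

**Theorem 5.6** (Convergence of normalized OPSA). *Suppose $\operatorname{dist}(F_{\rm in},F_\star)<10^{-4}/\chi$, and start OPSA at the normalization $F_0$ of $F_{\rm in}$. Then, for all $t\ge0$,*
$$\operatorname{dist}(F_t,F_\star)\le\rho^{t/2}\operatorname{dist}(F_{\rm in},F_\star),\qquad e_t\le1.5\,\rho^{t/2}\operatorname{dist}(F_{\rm in},F_\star).$$
*In particular, (4) holds whenever $\operatorname{dist}(F_{\rm in},F_\star)\le\delta_\star$.*

**Theorem 5.7** (Convergence of the projected update). *If $\operatorname{rank}X_0\le d$ and $e_0\le1/(8\chi)$, then the iterates (2) satisfy*
$$e_t\le\Big(1-\frac1{2\chi^2}\Big)^{t/2}e_0 .$$
*By Lemma 5.3, they therefore obey the second bound in (4) under the hypotheses of Claim 5.4.*

Theorem 5.5 is proved in Section 6, and the other two theorems in the supplementary material.

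**Technical innovation.** Three choices keep the proof of Theorem 5.6 short.

1. We compare the preconditioners with $W^2$ in the semidefinite order. No perturbation bounds for matrix square roots are needed.
2. We obtain good factorizations from a least-squares formula and Pythagoras' theorem. This replaces Procrustes-type lemmata, and the infimum defining $\operatorname{dist}$ need not be attained.
3. We change the alignment $Q$ only when doing so nearly halves the factor error. The decrease in error then pays for the change in $Q$.

**Remark 5.8** (Where the original argument fails). Lemma A.2.2 of GCV bounds $\operatorname{dist}$ by a constant times the recovery error. Take $X_\star=\operatorname{diag}(1,0)$ and $L=R=\operatorname{diag}(1,b)$, so that the error is $b^2$. For every $Q$, the second rows of $LQ$ and $RQ^{-\top}$ have inner product $b^2$, while those of $L_\star$ and $R_\star$ vanish. Hence $\operatorname{dist}\ge\sqrt{2\lambda}\,|b|$, which contradicts that lemma as $b\to0$. The original proof also treats (1) as commuting with $F\mapsto F\cdot Q$. The correct transformation rule is (9) below.

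**Remark 5.9** (Scope). The normalization works because an initial point this accurate already reveals $r$ through a gap in its singular values. Theorem 5.6 thus covers unknown rank by setting the surplus columns to zero. Theorem 5.7 allows rank $d$ at every step.

### 5.3. Iteration Complexity for Matrix Sensing

Let $\mathcal L(X)=\|\mathcal A(X)-y\|_1$, where $\mathcal A$ is linear, $y=\mathcal A(X_\star)+s$, and $s$ is supported on $\mathcal S$. Suppose that every $Z$ of rank at most $2d$ satisfies
$$\|\mathcal A(Z)\|_1\le c_+\|Z\|_F,\qquad \|\mathcal A_{\mathcal S^c}(Z)\|_1-\|\mathcal A_{\mathcal S}(Z)\|_1\ge c_0\|Z\|_F,$$
with $c_0>0$. The triangle inequality gives both assumptions with $\ell=c_+$ and $\mu=c_0$. Initialized as in its theorem, either corrected method reaches error $\varepsilon$ in $O\big((c_+/c_0)^2\log(1/\varepsilon)\big)$ iterations.

## 6. Counterexamples

By Lemma 5.3, the first bound in (4) implies the second. It therefore suffices to refute the second.

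**Surplus columns: proof of Theorem 5.5(a).** Let $X_\star=\operatorname{diag}(1,0)$, write $E=X-X_\star$, and take
$$\mathcal L(X)=\max(|E_{11}|,|E_{12}|)+\max(|E_{21}|,|E_{22}|).$$
Since $\max(|p|,|q|)=\frac12|p+q|+\frac12|p-q|$, this is a noiseless $\ell_1$ sensing loss. The assumptions hold with $\mu=1/\sqrt2$ and $\ell=\sqrt2$.

Put $c=2+2/\lambda$, choose $0<y_0\le1/(8c)$, and start from
$$L_0=R_0=\operatorname{diag}(\sqrt{1+y_0},\sqrt{y_0}).$$
Then $\operatorname{dist}^2(F_0,F_\star)\le(1+\lambda)y_0^2/2+2\lambda y_0$, which tends to zero with $y_0$.

We show by induction that $L_t=R_t=\operatorname{diag}(a,b)$, where $x=a^2-1$ and $y=b^2$ satisfy
$$0<|x|\le2y,\qquad y\le y_0.\tag{5}$$
This holds at $t=0$. At such a point $\mathcal L$ is differentiable, with gradient $\operatorname{diag}(s,1)$, where $s=\operatorname{sign}x$. Put $\alpha=\eta_t/(a^2+\lambda)$ and $\beta=\eta_t/(y+\lambda)$. The update and the identity $\eta_t\gamma_t=g_t$ read
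$$a_+=a(1-s\alpha),\qquad b_+=b(1-\beta),\qquad 2a^2\alpha+2y\beta=|x|+y.$$
Therefore
$$x_+=-sy(1-2\beta)+a^2\alpha^2,\qquad y_+=(1-\beta)^2y.$$

By (5) and $y\le1/16$, we have $a^2\alpha\le3y/2$ and $a^2\ge7/8$, so $\alpha\le2y$. It follows that
$$a^2\alpha^2\le3y^2\le y/4,\qquad \beta\le\alpha(a^2+\lambda)/\lambda\le cy\le1/8.$$
Hence $y/2\le|x_+|\le5y/4$ and $3y/4\le y_+\le y$, which preserves (5).

Finally, $y_+\ge y(1-2cy)$ and $cy\le 1/8$ give $1/y_+\le1/y+3c$. Thus
$$e_t\ge y_t\ge\frac1{1/y_0+3ct}\qquad\text{for all }t.\tag{6}$$

For a concrete violation, take $\lambda=1/20$ and $y_0=10^{-11}$. Then $\operatorname{dist}(F_0,F_\star)<1.1\cdot10^{-6}$, below $\delta_\star=2.5\cdot10^{-6}$. At $t=1000$, (4) asserts $e_t<10^{-12}$, whereas (6) gives $e_t>9\cdot10^{-12}$. ∎

**Unbalanced factors: proof of Theorem 5.5(b).** Let $X_\star=(1,0)^\top$ and $\mathcal L(X)=\|X-X_\star\|_1$, so $\chi=\sqrt2$. Choose subgradients with entries $\pm1$. Start from $L_0=(10^7,10)^\top$ and $R_0=10^{-7}$. Taking $Q=10^{-7}$ shows that $\operatorname{dist}(F_0,F_\star)<1.1\cdot10^{-6}<\delta_\star$.

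Suppose the second bound in (4) holds. Then $\|X_t\|_F\le2$ and $\sum_tg_t\le1$. Whenever $\|L_t-L_0\|_F\le1$, we have
$$\gamma_t\ge\frac{(S_t^\top L_t)^2}{\|L_t\|_F^2+\lambda}\ge\frac12,\qquad |R_t|=\frac{\|X_t\|_F}{\|L_t\|_F}\le10^{-6},$$
and hence $\|L_{t+1}-L_t\|_F\le2\sqrt2\cdot10^{-6}g_t/\lambda\le g_t$. By induction, $\|L_t-L_0\|_F\le1$ for all $t$. The ratio of the second entry of $X_t$ to the first thus stays at least $9/(10^7+1)$. This contradicts $X_t\to X_\star$. ∎

## 7. Conclusions

With fixed damping, closeness in $\operatorname{dist}$ does not guarantee that OPSA converges linearly. Removing surplus columns and balancing the factors once restores both bounds, and neither operation can be omitted. A projected update achieves linear recovery without either one. The counterexamples are worst-case statements, and they leave open how unmodified OPSA behaves on typical random instances.

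# Supplementary Material

## A.1. Auxiliary Lemmata

In this section $d=r$, so $I\preceq\Sigma_\star\preceq W^2\preceq1.05\,\Sigma_\star$. If $\|L-L_\star\|_{op}\le h$, the triangle inequality gives
$$(1-h)\|\Sigma_\star^{1/2}u\|\le\|Lu\|\le(1+h)\|\Sigma_\star^{1/2}u\|\qquad\text{for all }u,\tag{7}$$
and likewise for $R$. In particular, (7) holds for both factors when $\|F-F_\star\|_W\le h$.

**Lemma A.1** (Nearby matrices have nearby factors). *Let $\|F-F_\star\|_W\le0.01$. Let $X'$ have rank at most $r$, and suppose $E=X'-LR^\top$ satisfies $\|E\|_F\le0.01$. Then $X'=L'R'^\top$ for a pair $F'=(L',R')$ with $\|F'-F\|_W\le1.1\|E\|_F$.*

*Proof.* Define $R'^\top=L^\dagger X'=R^\top+L^\dagger E$. Then $\|R'-R_\star\|_{op}\le0.03$. By (7), both $\|Lu\|$ and $\|R'u\|$ are at least $0.97\|\Sigma_\star^{1/2}u\|\ge\|Wu\|/1.1$.

The $r$ rows of $R'^\top$ are therefore independent. They lie in the row space of $X'$, so they span it, and $X'=L'R'^\top$ for some $L'$. Now
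$$E=(L'-L)R'^\top+L(R'-R)^\top .$$
The last term equals $LL^\dagger E$, an orthogonal projection of $E$. Hence
$$\|E\|_F^2=\|(L'-L)R'^\top\|_F^2+\|L(R'-R)^\top\|_F^2\ge\|F'-F\|_W^2/1.1^2 .\qquad∎$$

To measure how close $Q$ is to orthogonal, let $\nu(Q)=\min\{\sigma_r(Q),1/\sigma_1(Q)\}\le1$. For invertible $M$ we have $\nu(QM)\ge\nu(Q)\nu(M)$ and $\nu(M)\ge1-\|M-I\|_{op}$. Consequently
$$\nu(QM)\ge\nu(Q)-\|M-I\|_{op}.\tag{8}$$

**Lemma A.2** (One step). *Let $\delta\le10^{-4}/\chi$ and $\nu(Q)\ge1-5\delta$. If $D=\|F_t\cdot Q-F_\star\|_W\le\min\{\delta,2e_t\}$, then $\|F_{t+1}\cdot Q-F_\star\|_W^2\le\rho D^2$.*

*Proof.* The case $e_t=0$ is trivial, so assume $e_t>0$. Write $(L,R)=F_t\cdot Q$ and $(A,B)=(L,R)-F_\star$, and drop the index from $S_t,g_t,\eta_t,\gamma_t$. Substitution in (1) gives
$$F_{t+1}\cdot Q=(L-\eta SRG_R^{-1},\;R-\eta S^\top LG_L^{-1}),\tag{9}$$
where $G_R=R^\top R+\lambda(Q^\top Q)^{-1}$ and $G_L=L^\top L+\lambda Q^\top Q$.

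By (7) and the bound on $\nu(Q)$, both matrices lie between $(1-5\delta)^2W^2$ and $(1-5\delta)^{-2}W^2$. The self-adjoint map
$$T(Y,Z)=(YWG_R^{-1}W,\;ZWG_L^{-1}W)$$
therefore has its spectrum in $[1-11\delta,1+11\delta]$. Put
$$z=(AW,BW),\qquad v=(SRW^{-1},S^\top LW^{-1}).$$
Then $\|z\|=D$ and $\gamma=\langle v,Tv\rangle$, and the quantity to be bounded is $\|z-\eta Tv\|^2$.

If $C$ has $r$ columns and $\|C\|_{op}\le1$, then (3) gives $\|SC\|_F^2=\langle S,SCC^\top\rangle\le\ell\|SC\|_F$. The same holds for $S^\top$. So each term in the definition of $\gamma$ is at most $\ell^2$, whence $\gamma\le2\ell^2$ and $\|v\|\le1.5\ell$.

Since $AR^\top+LB^\top=X_t-X_\star+AB^\top$, (3) also gives
$$\langle z,v\rangle=\langle S,X_t-X_\star+AB^\top\rangle\ge g-\ell D^2/2 .$$
Using $D\le\delta$ and $\ell D\le2\ell e_t\le2\chi g$, we obtain
$$\langle z,Tv\rangle\ge g-\ell D^2/2-11\delta\cdot1.5\ell D\ge(1-34\chi\delta)g .$$
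In particular $v\ne0$, so $\gamma>0$ and the step is well defined.

Finally, $\|Tv\|^2\le(1+11\delta)\gamma$ and $\eta=g/\gamma$, so
$$\|z-\eta Tv\|^2\le D^2-(1-79\chi\delta)\frac{g^2}{\gamma}\le D^2-0.99\,\frac{(\mu D/2)^2}{2\ell^2}\le\rho D^2 .\qquad∎$$

## A.2. Proof of Convergence of Normalized OPSA

Fix $\delta$ with $\operatorname{dist}(F_{\rm in},F_\star)<\delta\le10^{-4}/\chi$. We prove that $\operatorname{dist}(F_t,F_\star)\le\rho^{t/2}\delta$. Theorem 5.6 then follows by letting $\delta$ decrease to $\operatorname{dist}(F_{\rm in},F_\star)$ and applying Lemma 5.3.

**Reduction to $r$ columns.** Choose $Q$ with $\|F_{\rm in}\cdot Q-F_\star\|_W\le\delta$. Split $F_{\rm in}\cdot Q$ into its first $r$ columns $(L_a,R_a)$ and the remaining columns $(L_b,R_b)$. Let $\delta_a^2$ and $\delta_b^2$ be their contributions to the squared error, so $\delta_a^2+\delta_b^2\le\delta^2$. Then
$$\|L_{\rm in}R_{\rm in}^\top-L_aR_a^\top\|_F=\|L_bR_b^\top\|_F\le\frac{\delta_b^2}{2\lambda}=10\delta_b^2,$$
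and $\sigma_r(L_aR_a^\top)\ge(1-\delta)^2$ by (7). By Weyl's inequality, the normalization keeps exactly $r$ singular values. The Eckart–Young theorem and the triangle inequality then give $\|X_0-L_aR_a^\top\|_F\le20\delta_b^2$.

Under (1), the padded columns stay zero and affect neither $\eta_t$ nor the other columns. Any alignment $Q\in G(r)$ extends to $\operatorname{diag}(Q,I)\in G(d)$ with the same error. We may therefore delete the padded columns and assume $d=r$.

**The invariant.** We construct $Q_t\in G(r)$ such that $D_t=\|F_t\cdot Q_t-F_\star\|_W$ satisfies
$$D_t\le\rho^{t/2}\delta,\qquad \nu(Q_t)\ge1-5\delta+4D_t.\tag{10}$$
We use the fact that any two $r$-column factorizations of a rank-$r$ matrix differ by an element of $G(r)$.

**Base case.** Lemma A.1, applied at $(L_a,R_a)$, gives a factorization $(L',R')=F_0\cdot Q_0$ of $X_0$ with
$$D_0\le\delta_a+22\delta_b^2\le\delta_a+44\delta(\delta-\delta_a)\le\delta .$$
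Let $s$ be a singular value of $Q_0$, with unit vectors $u,w$ such that $Q_0u=sw$ and $Q_0^{-\top}u=w/s$. The normalization ensures $\|L_0w\|=\|R_0w\|$, so $s^2=\|L'u\|/\|R'u\|$. By (7), both $s^2$ and $s^{-2}$ are at least $(1-\delta)/(1+\delta)\ge(1-\delta)^2$. Thus $\nu(Q_0)\ge1-\delta$, and (10) holds at $t=0$.

**Induction step.** Assume (10) at time $t$. If $D_t>2e_t$, we first realign. Lemma A.1, applied at $F_\star$, gives a factorization $(L',R')=F_t\cdot(Q_tM)$ of $X_t$ with error $D'\le1.1e_t\le0.55D_t$. With $L=L_tQ_t$, we have
$$\|M-I\|_{op}=\|L^\dagger(L'-L)\|_{op}\le\frac{D_t+D'}{1-\delta}\le1.6D_t\le4(D_t-D').$$
By (8), replacing $Q_t$ with $Q_tM$ preserves (10).

We may thus assume $D_t\le2e_t$. Set $Q_{t+1}=Q_t$. Lemma A.2 gives $D_{t+1}\le\sqrt\rho\,D_t$, so both parts of (10) hold at time $t+1$. ∎

## A.3. Proof of Convergence of the Projected Update

For a matrix $X$ with column and row projectors $P,P'$, put $N(X)=(I-P)X_\star(I-P')$. Since $X_\star=X_\star X_\star^\dagger X_\star$, $(I-P)X=0$, $X(I-P')=0$ and $\|X_\star^\dagger\|_{op}=1$,
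$$\|N(X)\|_F=\|(I-P)(X_\star-X)X_\star^\dagger(X_\star-X)(I-P')\|_F\le\|X-X_\star\|_F^2.\tag{11}$$
Assume $0<e_t\le1/(8\chi)$, and let $Y$ be the matrix that is truncated in (2).

**The subgradient step.** The matrix $H_t=PS_t+(I-P)S_tP'$ is an orthogonal projection of $S_t$ and has rank at most $2d$. By (3), $\|H_t\|_F^2=\langle S_t,H_t\rangle\le\ell\|H_t\|_F$. By (3) and (11),
$$\langle H_t,X_t-X_\star\rangle=\langle S_t,X_t-X_\star+N(X_t)\rangle\ge g_t-\ell e_t^2\ge\tfrac78g_t .$$
Hence $0<\|H_t\|_F\le\ell$, and
$$\|Y-X_\star\|_F^2\le e_t^2-\frac{3g_t^2}{4\|H_t\|_F^2}\le\Big(1-\frac3{4\chi^2}\Big)e_t^2 .$$

**The truncation.** By Eckart–Young, $e_{t+1}\le2\|Y-X_\star\|_F\le2e_t$. The columns and rows of $Z=Y-X_{t+1}$ are orthogonal to those of $X_{t+1}$. Completing the square and using (11),
$$\|Y-X_\star\|_F^2=e_{t+1}^2+\|Z\|_F^2-2\langle Z,N(X_{t+1})\rangle\ge e_{t+1}^2-e_{t+1}^4 .$$
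Since $e_{t+1}^4\le16e_t^4\le e_t^2/(4\chi^2)$, we conclude that $e_{t+1}^2\le\big(1-\frac1{2\chi^2}\big)e_t^2$. Theorem 5.7 follows by induction. ∎
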